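\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\DeclareMathOperator{\pen}{pen}

\title{A Short Proof of the Risk Bound for Optimal Trees\\ via a Single Swap Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Globally optimal regression trees with linear leaves are used to find subgroups that respond differently to a treatment. Xie, Giorgio and Wang (2026) proved that such a tree, of depth $K$ and fitted to $N$ observations of $p$ regressors, has out-of-sample risk of order at most $2^K\log^2(N)\{(p+1)\log N+\log p\}/N$. Their proof combines a truncation argument with five imported results on uniform deviations, covering numbers, VC dimension and partitions. We give a proof of about one page that imports none of them. It pairs each observation with an independent copy, rounds the leaf coefficients, and averages over swaps within pairs using $e^v\le 1+v+v^2$. The largest noise value is unchanged by swaps, so no truncation is needed. The resulting bound has explicit constants and is smaller by a factor of $\log N$. The companion bound for CART and a bound for the fused estimator follow in a few lines.
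\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation and Challenges}

A regression tree with a linear model in each leaf describes both the subgroups of a population and the treatment effect within each. \citet{xie2026} fit such trees by mixed-integer optimization. Their main result, Theorem~4.2, says that when the regression function is itself a tree of depth $K$, the optimal tree attains the parametric rate $2^Kp/N$ up to logarithmic factors. A proof has to meet three challenges.

(1) \textit{The tree is fitted on one set of points and judged on another.} The passage from training loss to risk must cost about $1/N$, not $1/\sqrt N$. The original proof quotes Theorem~11.4 of \citet{gyorfi2002} here. The proof of that theorem uses symmetrization, a second uniform deviation inequality and Bernstein's inequality.

(2) \textit{There are infinitely many trees, and they are discontinuous in their thresholds.} The original proof bounds the VC dimension of linear subgraphs, converts it into a covering number, lifts that number to piecewise functions, and counts partitions. Each of the four steps is a quoted result.

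(3) \textit{The noise is unbounded and may depend on the regressors.} Only its marginal tail is assumed to be sub-Gaussian, so sub-Gaussian bounds conditional on the design are unavailable. The original proof splits the risk according to whether all responses are small.

\subsection{Our Solution and Contributions}

\textbf{One elementary inequality in place of the deviation theorem:}
We give each pair of a training point and a fresh point a quadratic score. The expected total score of the optimal tree is at least $N$ times its risk. The scores of a pair in its two orders add up to minus the sum of its two squared errors, and this negative term absorbs the second-order term of the exponential. The result is inequality \eqref{eq:swap}, the only concentration estimate used for the class of trees.

\textbf{Rounding in place of VC theory:}
We round each coefficient to one of $2N+1$ values. On $2N$ points a split acts in at most $p(2N+1)$ ways. Multiplying these counts gives the complexity term of the theorem.

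\textbf{No truncation, and a stronger conclusion:}
We average over swaps with the data held fixed. The exponent may therefore depend on the largest observed noise value, whose second moment is taken only at the end. This replaces $\log^2N$ by $\log N$ (Theorem~\ref{thm:main}). The entire proof is Appendix~\ref{app:main}.

\subsection{Related Literature}

\citet{klusowski2024} bound the risk of CART by the truncation and covering scheme that \citet{xie2026} adapt to linear leaves. Our count of splits is the standard one used there, and the recursion in Appendix~\ref{app:cart} is theirs. \citet{chatterjee2021} analyze optimal trees on a fixed lattice design. \citet{xu2026} treat random designs through empirically localized Rademacher complexity. Their oracle inequalities allow misspecification and have only one logarithm, but they concern constant leaves and conditionally sub-Gaussian noise.

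The general devices we use are known. Swapping with an independent sample goes back to \citet{vapnik1971}. Comparing the risk with a multiple of the excess training loss appears in \citet{lee1996}, and \citet{zhivotovskiy2016} develop the corresponding shifted symmetrization. Related bounds for unbounded noise are given by \citet{klusowski2016}, building on \citet{huang2008}, and by \citet{balazs2016}. Those analyses use truncation and Bernstein-type moment bounds.

The closest earlier argument is the offset Rademacher method of \citet{liang2015}. We take from it the idea of keeping a negative quadratic term through symmetrization. Our Step~3 is a variant of their finite-class Lemma~5, which already allows a constant depending on the noise values. Their in-expectation risk bound (Theorem~3) assumes bounded noise, separates a quadratic process from a multiplier process, and applies a contraction argument to each; a covering bound is then still needed. Our simplification is to apply the finite-class estimate directly to the whole score. This removes the separation, both contractions and the boundedness of the noise.

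\section{PROBLEM SETUP}

Let $N\ge2$ and let $(\bZ_i,Y_i)$, $1\le i\le N$, be independent copies of $(\bZ,Y)\in[0,1]^p\times\mathbb R$. Write $f^*(\bZ)=\E[Y\mid\bZ]$ and $\epsilon=Y-f^*(\bZ)$. We assume that for some $\sigma>0$,
\begin{equation}\label{eq:tail}
\mathbb P(|\epsilon|\ge u)\le 2e^{-u^2/(2\sigma^2)}\qquad\text{for all }u\ge0.
\end{equation}
\citet{xie2026} assume the same bound without the factor $2$. The training loss and the prediction risk of a function $f$ are
\[
L(f)=\sum_{i=1}^N\bigl(Y_i-f(\bZ_i)\bigr)^2,\qquad
\|f-f^*\|_2^2=\E_{\bZ}\bigl(f(\bZ)-f^*(\bZ)\bigr)^2 .
\]

Fix $B>0$. A \emph{tree} is a binary tree of depth at most $K$ with a split of the form $z_j<b$ at each branch node, and a vector $\bg_t\in\mathbb R^p$ with $\|\bg_t\|_1\le B$ at each leaf $t$. It defines the function that equals $\bg_t^\top\boldsymbol z$ when $\boldsymbol z$ reaches leaf $t$. Let $\F$ be the class of these functions. Each is bounded by $B$ in absolute value on $[0,1]^p$. Estimators are taken to be jointly measurable in the data and $\boldsymbol z$.

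\section{METHODOLOGY}\label{sec:method}

\textbf{Optimal tree.}
The optimal tree $\hat f^{\mathrm{OT}}$ is any minimizer of $L$ over $\F$, or over a subclass that contains $f^*$. A subclass can, for example, restrict the splits to the baseline covariates. We use only
\begin{equation}\label{eq:ot}
\hat f^{\mathrm{OT}}\in\F,\qquad L(\hat f^{\mathrm{OT}})\le L(f^*).
\end{equation}
This is the estimator analyzed by \citet{xie2026}. Their Theorem~4.2 does not spell out \eqref{eq:ot}, but its proof (their Appendix~E.3) uses both the bound $\|\hat\bg_t\|_1\le B$ on the fitted coefficients and the comparison of training losses. The latter corresponds to their Algorithm~1 with $f^*$ feasible and fusion weight $\lambda=0$. Appendix~\ref{app:examples} shows that the theorem is false if the coefficients are unrestricted or if $\lambda$ is arbitrary.

\textbf{Fused optimal tree.}
For a tree $T$, let $\pen(T)$ count the triples $(j,t_1,t_2)$ with $\gamma_{t_1j}\ne\gamma_{t_2j}$. Let $\hat L$ be the residual sum of squares of one linear regression on the whole sample. For $\lambda\ge0$, the fused estimator $\hat f_\lambda$ minimizes $L+\lambda\hat L\pen$ over the same trees as above. This is the objective of their Algorithm~1, multiplied by $\hat L$. Given a finite grid $\Lambda$, the BIC rule chooses $\hat\lambda\in\Lambda$ to minimize
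\[
N\log\bigl(L(\hat f_\lambda)/N\bigr)+\mathrm{df}(\lambda)\log N,
\]
where $\mathrm{df}(\lambda)\le2^Kp$ is the number of coefficients left after fusion.

\section{THEORETICAL INVESTIGATION}

\subsection{Notations}

Our bounds are expressed through
\[
H=2^K\bigl((p+1)\log(2N+1)+\log p\bigr),\qquad
r_N=152\bigl(B^2+2\sigma^2\log(4eN)\bigr)\frac HN .
\]

\subsection{Theoretical results}

\subsubsection{Risk bound for optimal tree}

\begin{assumption}\label{as:model}
The regression function $f^*$ belongs to $\F$, and the noise satisfies \eqref{eq:tail}.
\end{assumption}

This is implied by Assumption~4.1 of \citet{xie2026} together with their noise condition.

\begin{theorem}[Risk bound for optimal tree]\label{thm:main}
Under Assumption~\ref{as:model}, every estimator $\hat f$ with values in $\F$ satisfies
\begin{equation}\label{eq:general}
\E\|\hat f-f^*\|_2^2\le\frac2N\,\E\bigl[L(\hat f)-L(f^*)\bigr]+r_N .
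\end{equation}
In particular,
\begin{equation}\label{eq:main}
\E\|\hat f^{\mathrm{OT}}-f^*\|_2^2\le r_N\le 912\,(B^2+5\sigma^2)\,
\frac{2^K\log(N)\bigl((p+1)\log N+\log p\bigr)}{N}.
\end{equation}
\end{theorem}

Since $\log N\le2\log^2N$ for $N\ge2$, this contains Theorem~4.2 of \citet{xie2026} with $C_1=1824(B^2+5\sigma^2)$. There is no condition on the law of $\bZ$, on the sizes of the leaves, or on the relative sizes of $N$, $p$ and $K$.

\subsubsection{Risk bound for fused optimal tree}

Because \eqref{eq:general} holds for every estimator in $\F$, other fitting rules require only a bound on their training loss.

\begin{corollary}[Risk bound under fusion]\label{cor:fused}
Let Assumption~\ref{as:model} hold, and let $T^*$ be a feasible tree representing $f^*$. For each fixed $\lambda\ge0$,
\[
\E\|\hat f_\lambda-f^*\|_2^2\le r_N+2\lambda(B^2+4\sigma^2)\pen(T^*).
\]
If $0\in\Lambda$, the BIC choice satisfies $\E\|\hat f_{\hat\lambda}-f^*\|_2^2\le2r_N$.
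\end{corollary}

\subsubsection{Risk bound for CART}

As in \citet{xie2026}, the bound for CART needs a condition on the gain from greedy splits. It involves an integer $h$ and a constant $V=V(f^*)$, and is stated in Appendix~\ref{app:assumption}.

\begin{corollary}[Risk bound for CART]\label{cor:cart}
Let $\hat f^{\mathrm{CART}}\in\F$ be the greedy fit of depth $K$. Under Assumptions~\ref{as:model} and~\ref{as:cart},
\[
\E\|\hat f^{\mathrm{CART}}-f^*\|_2^2\le\frac{2V^2h}{K+2h+1}+r_N .
\]
\end{corollary}

This recovers their Theorem~4.3, again with one logarithm fewer.

\section{DISCUSSION}

The proof uses the tree structure only to round and count, and the sub-Gaussian tail only to bound the second moment of the largest noise value. Other tail conditions would change only that last computation. We do not claim that the remaining logarithmic factors are optimal. Corollary~\ref{cor:fused} shows that fusion tuned by BIC preserves the rate. It does not quantify the gain from fusion when many true coefficients coincide.

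\appendix

\section{An Additional Assumption for CART}\label{app:assumption}

Let $\hat f^{(k)}$ be the least squares fit after $k$ rounds of greedy splitting, so that $\hat f^{\mathrm{CART}}=\hat f^{(K)}$. For a nonempty leaf $t$ of this tree, let $e_t$ be the average of $(Y_i-\hat f^{(k)}(\bZ_i))^2-\epsilon_i^2$ over the observations in $t$.

\begin{assumption}\label{as:cart}
There are an integer $1\le h\le K$ and a constant $V>0$ with the following property. For every $0\le k\le K-h$ and every leaf $t$ of $\hat f^{(k)}$ with $e_t>0$, the next $h$ rounds of splitting lower the average squared residual in $t$ by at least $e_t^2/V^2$.
\end{assumption}

This is Assumption~D.1 of \citet{xie2026}, imposed at each depth, as the recursion they cite requires. It plays no part in Theorem~\ref{thm:main}.

\section{Proof of the Theoretical Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

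Let $(\bZ_i',\epsilon_i')_{i\le N}$ be an independent copy of $(\bZ_i,\epsilon_i)_{i\le N}$, and put
\[
U=B+\max_{i\le N}\max\bigl(|\epsilon_i|,|\epsilon_i'|\bigr).
\]

\textbf{Step 1: The score.}
For $f\in\F$, write $x_i=(f-f^*)(\bZ_i)$ and $y_i=(f-f^*)(\bZ_i')$. Both lie in $[-2B,2B]$. Define
\[
\phi_i(f)=y_i(y_i-4\epsilon_i')+x_i(4\epsilon_i-2x_i),\qquad
\Phi(f)=\sum_{i=1}^N\phi_i(f).
\]
Expanding the square gives $\sum_ix_i(4\epsilon_i-2x_i)=-2[L(f)-L(f^*)]$. The estimator $\hat f$ is independent of the copy, and $\E[\epsilon_i'\mid\bZ_i']=0$. Hence
\begin{equation}\label{eq:score}
\E\,\Phi(\hat f)=N\,\E\|\hat f-f^*\|_2^2-2\,\E\bigl[L(\hat f)-L(f^*)\bigr].
\end{equation}
So \eqref{eq:general} says that $\E\,\Phi(\hat f)\le Nr_N$.

\textbf{Step 2: Round and count.}
Let $\G\subset\F$ consist of the trees whose coefficients are integer multiples of $B/N$, with arbitrary thresholds. Let $S=\sup_{g\in\G}\Phi(g)$. Rational thresholds give the same supremum, so $S$ is measurable.

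Rounding the coefficients of $\hat f$ toward zero gives a member of $\G$, and moves each $x_i$ and $y_i$ by at most $pB/N$. On $[-2B,2B]^2$, the partial derivatives of $\phi_i$ in $x_i$ and $y_i$ are bounded in absolute value by $8U$ and $4U$. Since $B\le U$ and $p\le H$,
\begin{equation}\label{eq:round}
\Phi(\hat f)\le S+12UpB\le S+12U^2H .
\end{equation}

By adding redundant splits, we may write any $g\in\G$ as a complete tree with $2^K-1$ splits and $2^Kp$ coefficients. Each coefficient has at most $2N+1$ possible values. The action of a split on the $2N$ points $\bZ_i,\bZ_i'$ is determined by its coordinate and by how many of these points lie below its threshold. Thus, as $g$ ranges over $\G$, the number of different vectors $(x_i,y_i)_{i\le N}$ is at most
\[
\bigl(p(2N+1)\bigr)^{2^K}(2N+1)^{2^Kp}=e^H .
\]

\textbf{Step 3: Swap.}
Fix both samples. Let $\phi_i^0=\phi_i$, and let $\phi_i^1$ be the score obtained by exchanging $(\bZ_i,\epsilon_i)$ with $(\bZ_i',\epsilon_i')$. Directly from the definition,
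\[
\phi_i^0+\phi_i^1=-(x_i^2+y_i^2),\qquad
|\phi_i^0|,\ |\phi_i^1|\le4U(|x_i|+|y_i|)\le16U^2 .
\]
In particular, each squared score is at most $32U^2(x_i^2+y_i^2)$. Take $\eta=1/(64U^2)$. As $e^v\le1+v+v^2$ for $|v|\le1$,
\begin{equation}\label{eq:swap}
e^{\eta\phi_i^0}+e^{\eta\phi_i^1}\le2+(-\eta+64U^2\eta^2)(x_i^2+y_i^2)=2 .
\end{equation}
For $s\in\{0,1\}^N$, put $S_s=\sup_{g\in\G}\sum_i\phi_i^{s_i}(g)$. Let $\G_0\subset\G$ contain one tree for each vector counted in Step~2. Every $S_s$ is attained on $\G_0$. By convexity of the exponential and \eqref{eq:swap},
\[
\exp\Bigl(\eta\,2^{-N}\sum_sS_s\Bigr)
\le2^{-N}\sum_se^{\eta S_s}
\le\sum_{g\in\G_0}\prod_{i=1}^N\frac{e^{\eta\phi_i^0(g)}+e^{\eta\phi_i^1(g)}}2
\le e^H .
\]
Therefore $2^{-N}\sum_sS_s\le64U^2H$ for every realization of the two samples.

\textbf{Step 4: Take expectations.}
The $2N$ observations are i.i.d., so each $S_s$ has the same law as $S$. Hence $\E S\le64H\,\E U^2$, and \eqref{eq:round} gives $\E\,\Phi(\hat f)\le76H\,\E U^2$. By \eqref{eq:tail} and a union bound,
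\[
\E U^2\le2B^2+2\int_0^\infty\min\bigl(1,\,4Ne^{-v/(2\sigma^2)}\bigr)\,dv
=2B^2+4\sigma^2\log(4eN).
\]
This also justifies the expectations above, because all total scores are bounded by $16NU^2$ in absolute value. We conclude that $\E\,\Phi(\hat f)\le Nr_N$, which by \eqref{eq:score} proves \eqref{eq:general}.

The first inequality in \eqref{eq:main} now follows from \eqref{eq:ot}. The second follows from $1\le2\log N$, $\log(4eN)\le5\log N$ and $\log(2N+1)\le3\log N$, all valid for $N\ge2$. \qed

\subsection{Proof of Corollary \ref{cor:fused}}

Integrating \eqref{eq:tail} gives $\E\epsilon^2\le4\sigma^2$, so $\E\hat L\le N\,\E Y^2\le N(B^2+4\sigma^2)$. Comparison with $T^*$ gives $L(\hat f_\lambda)-L(f^*)\le\lambda\hat L\pen(T^*)$. The first claim follows from \eqref{eq:general}.

For the second claim, let $v=2^Kp\log(N)/N\le H/N$. If $v>1$, the risk is at most $4B^2\le r_N$. If $v\le1$, comparing the BIC values at $\hat\lambda$ and at $0$ gives
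\[
L(\hat f_{\hat\lambda})\le e^vL(\hat f_0)\le(1+2v)L(f^*).
\]
Since $\E L(f^*)\le4N\sigma^2$, the first term on the right of \eqref{eq:general} is at most $16\sigma^2v\le r_N$. \qed

\subsection{Proof of Corollary \ref{cor:cart}}\label{app:cart}

We reproduce the recursion of \citet{klusowski2024}. Let $a_m=[L(\hat f^{(mh)})-L(f^*)]/N$, which is a weighted average of the numbers $e_t$ at depth $mh$. A split never increases the loss in a leaf, because both children may keep the coefficients of their parent. Assumption~\ref{as:cart} and convexity of $u\mapsto\max(u,0)^2$ give
\[
a_{m+1}\le a_m-\max(a_m,0)^2/V^2\qquad\text{whenever }(m+1)h\le K.
\]
The right side never exceeds $V^2/4$, so $a_1\le V^2/4$. If $a_{m+1}>0$, then $a_m\ge a_{m+1}>0$ and
\[
\frac1{a_{m+1}}-\frac1{a_m}=\frac{a_m-a_{m+1}}{a_ma_{m+1}}\ge\frac1{V^2}.
\]
By induction, $a_m\le V^2/(m+3)$ for $1\le m\le K/h$. For $m=\lfloor K/h\rfloor$ we have $h(m+3)\ge K+2h+1$, and so
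\[
\frac{L(\hat f^{\mathrm{CART}})-L(f^*)}N\le a_m\le\frac{V^2h}{K+2h+1}.
\]
Now apply \eqref{eq:general}. \qed

\section{Examples Showing that the Conditions on the Estimator Are Needed}\label{app:examples}

\textbf{Unrestricted coefficients.}
Take $p=1$, $f^*=0$ and standard normal noise independent of $Z$. Let $Z=1$ with probability $1/N$, and $Z=\delta\in(0,1)$ otherwise. With probability $(1-1/N)^N\ge1/4$, every training point equals $\delta$. On this event the only least squares tree without empty leaves is the unsplit one. Its slope is $\bar\epsilon/\delta$, where $\bar\epsilon$ is the sample mean of the noise. The expected risk is therefore at least
\[
\frac14\cdot\frac1N\cdot\frac1{N\delta^2},
\]
which is unbounded as $\delta\to0$ with $N,p,K,B,\sigma$ fixed.

\textbf{Arbitrary fusion weight.}
Take $p=K=B=1$, $\epsilon=0$ and $\lambda>1$. Let $Z$ be uniform on $\{1/2,1\}$ and $f^*(z)=z\,\mathbf 1\{z\ge3/4\}$. With probability at least $1/2$, both values of $Z$ are observed, and then $\hat L>0$. The single linear regression has slope in $[0,1]$ and objective $\hat L$, while any tree with two different slopes has objective at least $\lambda\hat L>\hat L$. On this event $\hat f_\lambda$ is linear, so its risk is at least
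\[
\min_\gamma\tfrac12\bigl(\gamma^2/4+(1-\gamma)^2\bigr)=\tfrac1{10}.
\]
The expected risk is thus at least $1/20$ for every $N\ge2$.

\end{document}
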